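# A Second-Order Barrier for Time Correction in Discrete Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrected samplers for discrete flow models reevaluate the posterior after jumps. This addresses the error from a stale state, but an error from a stale time remains. Wan et al. (2026) suggested controlling it by modeling the average transition rate over each step. We determine what this can achieve. Consider any sampler that runs $K$ time-homogeneous chains whose rates are nonnegative combinations of oracle rates, with weights chosen in advance and of bounded total mass. We construct a nearly product distribution on $D$ tokens on which its total variation error is $\widetilde\Omega(\min\{1,D/K^2\})$. The error already appears in the marginal of one or two tokens. Conversely, we prove that average rates have error $\widetilde O(D/K^2)$ for every data distribution over a fixed vocabulary, with no smoothness or boundedness assumption on the posterior. Average rates are therefore optimal in this class up to logarithmic factors, and their iteration complexity is $\widetilde\Theta(\sqrt{D/\varepsilon})$.

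## 1 Introduction

A discrete flow model (Campbell et al., 2024; Gat et al., 2024) generates data by simulating a continuous-time Markov chain (CTMC). Between two network calls, both arguments of the posterior, state and time, go out of date. The location-corrected sampler of Wan et al. (2026) calls the network again after the first jump in a step, and its multistage version does so after several jumps.

The gain they prove depends on the time-Lipschitz constant of the posterior. In the worst case their bound stays at $\widetilde O(D^2/\varepsilon^2)$ steps, and they note that further stages may not help. They close by proposing to model the average rate $\tau_k^{-1}\int_{t_{k-1}}^{t_k}Q_t\,dt$, in analogy with MeanFlow (Geng et al., 2025). This average reproduces exactly the probability of making no jump during a step.

In this paper we find the worst-case error of that proposal and show that no other nonnegative weighting of time improves its order. To isolate the time error, we allow a correction after every jump.

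**Contribution.**

1. We prove that average rates have error $\widetilde O(D/K^2)$ for arbitrary data (Theorem 1). The usual operator-norm estimate gives only $\widetilde O(D^3/K^2)$. Our bound also covers the regime $\sqrt D\ll K\ll D$, where each step contains many jumps.
2. We prove a lower bound that matches it up to logarithms (Theorem 2). It holds for every grid and all nonnegative time weights of bounded mass, deterministic or random. It uses exact rates and concerns the output law.
3. We show that when $K=o(\sqrt D)$, every deterministic rule in this class has worst-case error tending to one (Corollary 1).

The Appendix contains the proofs.

## 2 Discrete Flow Models and Time-Averaging Rules

### 2.1 Discrete Flow Models

Let $p_1$ be a distribution on $\mathcal S^D$. The source is $p_0=\pi^{\otimes D}$, where $\pi$ has full support. Put $q=1/\min\pi$, so that $q=|\mathcal S|$ for the uniform source.

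Given $X_1\sim p_1$, the coordinates of $X_t$ are independent with laws $(1-t)\pi+t\delta_{X_1^d}$. Write $p_t$ for the law of $X_t$ and $p^d_{1|t}(\cdot|x)$ for the posterior of $X_1^d$. For states $x,z$ that differ only in coordinate $d$, define

$$Q_t(x,z)=\frac{p^d_{1|t}(z^d|x)}{1-t},\qquad Q^{\rm rev}_t(x,z)=\frac{\pi(x^d)\,p_t(z)}{t\,p_t(x)}.\tag{1}$$

Other off-diagonal entries vanish, and rows sum to zero. Both rates generate $p_t$. The first is the oracle rate studied by Wan et al. and is our main object. The second is the time-reversal rate of discrete diffusion. The linear schedule loses no generality, since integrated rates are invariant under a change of clock.

### 2.2 Time-Averaging Rules

**Definition 1 (Nonnegative rule).** A *rule with $K$ steps* is a tuple $(w_1,\dots,w_K)$ of finite nonnegative measures with compact support in $[0,1)$. Its *mass* is $\sum_kw_k([0,1))$, and its output law is

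$$\hat p=p_0\,e^{\bar Q_1}\cdots e^{\bar Q_K},\qquad \bar Q_k=\int Q_t\,w_k(dt).\tag{2}$$

A *random rule* draws the tuple in advance from a law that does not depend on $p_1$. Its output law is the expectation of (2).

Consider a grid with steps $\tau_k=t_k-t_{k-1}$.

- Freezing the rate is the rule $w_k=\tau_k\delta_{t_{k-1}}$.
- Freezing only the posterior, as in time correction, is the rule $w_k=(1-t_{k-1})\log\frac{1-t_{k-1}}{1-t_k}\,\delta_{t_{k-1}}$. Its mass is at most 2 under the step condition of Wan et al.
- Midpoint, randomized midpoint and Gaussian quadrature weights give rules of mass at most 1.
- The average rate takes $w_k$ to be Lebesgue measure on $[t_{k-1},t_k]$.

In general, the supports of the $w_k$ may overlap and need not be ordered.

## 3 Average-Rate Sampler

### 3.1 Algorithm

For $K\ge2$, let $T=2\log K$, $\tau=2T/K$ and $t(s)=1/(1+e^{-s})$. We use the grid

$$t_k=t(-T+k\tau),\qquad k=0,\dots,K.\tag{3}$$

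Thus $t_0=1-t_K=\delta:=1/(1+K^2)$. Draw the initial state from $p_0$. In step $k$, run the CTMC with rate $\bar Q_k=\int_{t_{k-1}}^{t_k}Q_t\,dt$ for unit time. This takes one call at the start of the step and one after each jump.

### 3.2 Non-Asymptotic Error Bound

**Theorem 1 (Average-rate sampler).** Let $\ell=\log(2DK)$. There is a universal constant $C$ such that the following hold for every $p_1$ and every full-support $\pi$.

(a) The average-rate sampler satisfies
$$TV(p_1,\hat p)\le \frac{C\,q(D+q)\,\ell^5}{K^2}.$$

(b) If $Q_t^{\rm rev}$ is averaged in place of $Q_t$, then $TV(p_1,\hat p)\le CD\ell^4/K^2$.

The time derivative of the posterior can be of order $D$ at individual states, so the proof does not bound it pointwise. It expresses the change in the rates through gradients of the likelihood ratio between nearby times. That ratio is almost a martingale, and its fluctuations are of order $\tau\sqrt D$. A weighted energy estimate lets us use this small factor twice.

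**Remark 1 (Finitely many stages).** Suppose the sampler stops reevaluating after $J$ calls in a step and finishes that step in parallel, as in the multistage sampler of Wan et al. Both versions can be obtained by thinning the same Poisson process, which has $D\tau$ expected points per step. They agree unless some step has more than $J$ points. For $J=\lceil2eD\tau+3\log_2K\rceil$, this has probability at most $K2^{-J}\le K^{-2}$. Theorem 1 therefore holds with a hard budget of $O((D+K)\log K)$ calls.

**Remark 2 (Estimated rates).** Under Assumption 1 of Wan et al., the expected KL divergence between the oracle and estimated sampler paths is $2\varepsilon_{\rm Est}^2$. By the triangle and Pinsker inequalities, estimation adds at most $\varepsilon_{\rm Est}$ to the expected error.

## 4 Lower Bound for Time Correction

### 4.1 A Distribution That Reads the Clock

We describe the example for a binary source $\pi=\mathrm{Ber}(a)$ with $a\le1/2$. It has $n=D-1$ *clock* tokens $y$ and one *probe* token $b$. Let $\rho=\mathrm{Ber}(3/4)$.

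Given $y$, draw independent signs $\eta_d\in\{\pm1\}$ with means $y^d-3/4$, and put $Z=n^{-1/2}\sum_d\eta_d$. Let $g(v)$ be the expectation of $Z^2\wedge1$ when the signs are instead i.i.d. with mean $v$. Define

$$\phi(y)=\mathbb E[Z^2\wedge1\mid y]-g(0),\qquad p_1^\gamma(y,b)=\rho^{\otimes n}(y)\,\pi(b)\,\{1+\gamma(b-a)\phi(y)\}.\tag{4}$$

The probe has mean $a$ under every $p_1^\gamma$.

The fraction of clock tokens equal to one reveals the elapsed time to precision about $n^{-1/2}$. The posterior mean of $\phi$ acts as a two-sided test of whether this reading agrees with the time given to the network. Early and late inputs push the probe in the same direction, so nonnegative weights cannot cancel them.

### 4.2 Non-Asymptotic Lower Bound

**Theorem 2 (Second-order barrier).** Fix $\Lambda\ge1$ and $a_0>0$. Suppose some set of symbols has $\pi$-mass in $[a_0,1/2]$. There is $c=c(\Lambda,a_0)>0$ with the following property. For all $D\ge3$, $K\ge1$ and every random rule with $K$ steps and mass at most $\Lambda$, some $p_1$ satisfies

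$$TV(p_1,\hat p)\ge\frac{c\,\Delta}{\log(2/\Delta)},\qquad \Delta=\min\Big\{1,\frac{D}{K^2}\Big\}.$$

This $p_1$ has density in $[7/8,9/8]$ with respect to a product distribution. The bound already holds for a marginal on at most two coordinates.

For the uniform source, $a_0=1/3$ works for every vocabulary size $|\mathcal S|\ge2$.

**Corollary 1 (Few steps).** In the same setting, every deterministic rule has $TV(p_1,\hat p)\ge1-4e^{-cD/K^2}$ for some $p_1$, with a possibly smaller $c(\Lambda,a_0)>0$.

### 4.3 Iteration Complexity

Table 1 compares the resulting step counts.

*Table 1. Cost of total variation error $\varepsilon$ for the uniform source, a fixed vocabulary and small $\varepsilon$. Logarithmic factors are omitted.*

| Sampler | Steps | Calls |
|---|---|---|
| Location-corrected, worst case (Wan et al.) | $O(D^2/\varepsilon^2)$ | same |
| Location-corrected, posterior bounded below (Wan et al.) | $O(D^{3/2}/\varepsilon)$ | same |
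| Tau-leaping for uniform diffusion (Dmitriev et al., via Pinsker) | $O(D/\varepsilon^2)$ | same |
| Average rates (Theorem 1) | $O(\sqrt{D/\varepsilon})$ | $O(D+\sqrt{D/\varepsilon})$ |
| Any nonnegative rule of bounded mass (Theorem 2) | $\Omega(\sqrt{D/\varepsilon})$ | |

Theorem 2 concerns weights chosen in advance. It does not cover time inputs that depend on the trajectory, and it is not a query lower bound for all algorithms. With state-dependent weights and random stopping, one homogeneous chain is exact. The next statement applies the flow-conservation idea behind GFlowNets (Bengio et al., 2021).

**Proposition 1 (Occupation-weighted average).** Let $G(x)=\int_0^1p_t(x)\,dt$. Start from $p_0$, jump at rate $\tilde Q(x,z)=G(x)^{-1}\int_0^1p_t(x)Q_t(x,z)\,dt$, and stop at rate $p_1(x)/G(x)$. The stopped state has law $p_1$.

## 5 Related Work

**Samplers for discrete flows and diffusions.** The closest work is Wan et al. (2026), who propose the average rate and prove a one-step lower bound on the path KL divergence of the Euler sampler. Zhang et al. (2025) analyze exact simulation with rates frozen in time. Uniformization at fresh Poisson times has no discretization error (Chen and Ying, 2024). Dmitriev et al. (2026) use martingale properties to obtain dimension-linear KL bounds for tau-leaping.

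Ren et al. (2025) and Fu and Fan (2026) study extrapolation methods, which lie outside Definition 1. Khan et al. (2026) and Ouyang et al. (2026) develop other discrete analogues of MeanFlow. Our results concern the fixed-state average of Wan et al.

**Lower bounds.** Xun and Price (2026) and Chen and Wang (2026) prove $\widetilde\Omega(\sqrt D)$ query bounds by hiding a narrow range of informative noise levels behind an approximate oracle. Chen et al. (2026) match this order for Gaussian diffusion. An average rate reads every noise level in its interval, so the hiding argument does not apply here. Theorem 2 treats a narrower class of samplers, but it allows exact rates and gives the joint dependence on $D$ and $\varepsilon$.

**Exponential integrators.** The average-rate sampler is the one-term Magnus method. Hochbruck and Lubich (2003) analyze such methods for stiff Schrödinger equations under commutator bounds. The principle that positivity limits the order to two goes back to Sheng (1989) and Suzuki (1991) for operator splitting. Theorem 2 exhibits such a barrier among posterior-induced rates, with its sharp dimension dependence. Lemma 3 adapts the classical Carleson-type estimate for bounded martingales (see Garsia, 1973).

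## 6 Conclusion and Future Work

For a uniform source over a fixed vocabulary, the best worst-case error of a nonnegative rule of bounded mass is $\widetilde\Theta(\min\{1,D/K^2\})$, and the average rate attains it. A higher order requires leaving this class, for example through negative or state-dependent weights. We have not determined the exact logarithmic factors, or whether the dependence on $q$ in Theorem 1(a) is necessary.

# Appendix

Appendix A sets up the upper bound. Appendix B proves the auxiliary lemmas, and Appendix C proves the main results.

## A Notation

For Theorem 1 we use the clock $s\in\mathbb R$, with $t=t(s)$. We write $p_s$ for $p_{t(s)}$ and $\mathbb E_s$ for expectation under it. Constants $C$ are universal. The two cases are handled together by setting

$$\text{(a)}\quad L_s=t(1-t)Q_t,\ \ \omega=t;\qquad\qquad\text{(b)}\quad L_s=t(1-t)Q_t^{\rm rev},\ \ \omega=1.$$

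An *edge* is a triple $e=(x,d,z^d)$. It leads from $x$ to $z=(z^d,x^{\setminus d})$, and $z=x$ is allowed. Put

$$\nabla f(e)=f(z)-f(x),\qquad \nabla^\pi f(e)=\sum_{y\in\mathcal S}\pi(y)f(y,x^{\setminus d})-f(x).$$

Define $F^W(e)=(1-t)\pi(x^d)p_s(z)$ and $W_s(e)=F^W(e)/p_s(x)$. Let $L^W_s$ be the generator with rates $W_s$. The probability flux of $L_s$ is $F=F^W$ in case (b). In case (a), Bayes' rule gives

$$F(e)=t(1-t)\pi(x^d)\,\mathbb P(X_1^d=z^d,\ X_t^{\setminus d}=x^{\setminus d}),$$

and we use this formula on loops as well. Let $\mathcal E_s(f)=\sum_eF(e)|\nabla f(e)|^2$. For a shift $\sigma\ne0$, define

$$\lambda=\frac{p_{s+\sigma}}{p_s},\qquad\chi=\frac{\lambda-1}{\sigma\omega},\qquad\xi=\frac{\partial_sp_{s+\sigma}}{p_s}.$$

Finally, let $m=\lceil13\ell\rceil$ and $\zeta=(DK)^{-10}$. Put $M=C_0(\sqrt{mqD}+mq)$ in case (a) and $M=C_0\sqrt{mD}$ in case (b), with $C_0\ge1$ sufficiently large. Set $H=4eM$. Note that $H^2\ge D$, $T\ge1$ and $DT\zeta\le K^{-9}$.

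## B Auxiliary Lemmas

**Lemma 1 (Structure of the rates).** Let $0<|\sigma|\le1/2$.

(i) The difference $F^W-F$ is nonnegative and invariant under edge reversal. Both $L_s$ and $L_s^W$ generate $p_s$. The total $F^W$ leaving $x$ is at most $Dp_s(x)$, and the total entering $x$ is $(1-t)Dp_s(x)$.

(ii) $\omega\sum_eF^W(|\nabla f|^2+|\nabla^\pi f|^2)\le3\mathcal E_s(f)$.

(iii) If $\lambda(x)\ge1/2$, then
$$|(L_{s+\sigma}-L_s)g(x)|\le C|\sigma|\,\omega\sum_{d,z^d}W_s\,(1+|\nabla\chi|)(|\nabla g|+|\nabla^\pi g|).$$

(iv) $|(\partial_s+L_s^W)\chi|\le|\chi|+2|\xi|$.

*Proof.* (i) We have
$$p_s(z)=(1-t)\pi(z^d)p_s(x^{\setminus d})+t\,\mathbb P(X_1^d=z^d,X_t^{\setminus d}=x^{\setminus d}).$$
In case (a) it follows that
$$F^W(e)-F(e)=(1-t)^2\pi(x^d)\pi(z^d)p_s(x^{\setminus d}).\tag{5}$$
This flux is symmetric, so it does not affect the forward equation. The outgoing $F^W$ in coordinate $d$ is $(1-t)\pi(x^d)p_s(x^{\setminus d})\le p_s(x)$. The incoming total follows from the definition.

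(ii) Let $\mathcal V=\sum_{d,x^{\setminus d}}p_s(x^{\setminus d})\operatorname{Var}_\pi f(\cdot,x^{\setminus d})$. Mean squared distance from a constant is at least the variance, so $\mathcal E_s(f)\ge\omega(1-t)\mathcal V$. Also $\sum F^W|\nabla^\pi f|^2=(1-t)\mathcal V$. This settles case (b). In case (a), (5) gives in addition
$$t\sum F^W|\nabla f|^2=t\mathcal E_s(f)+2t(1-t)^2\mathcal V\le2\mathcal E_s(f).$$

(iii) In case (a), (5) shows that $L_sg(x)=\sum_{d,z^d}W_s\{\nabla g-(1-t)\nabla^\pi g\}$. In case (b) the second term is absent. Put $t'=t(s+\sigma)$ and
$$\alpha=\frac{1-t'}{1-t}=\frac1{1+t(e^\sigma-1)}.$$
Then $|\alpha-1|+|t'-t|\le C|\sigma|\omega$, and
$$W_{s+\sigma}-W_s=W_s\Big\{\alpha-1+\frac{\alpha\sigma\omega\nabla\chi}{\lambda(x)}\Big\}.$$
Subtracting the formulas for the two generators proves the claim.

(iv) Let $\mathcal M\mu(x)=\sum_d\{\mu(x)-\pi(x^d)\mu(x^{\setminus d})\}$. Differentiating the mixture path gives $\partial_sp_s=(1-t)\mathcal Mp_s$. Direct substitution gives
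$$L_s^W\lambda=(1-t)\,\frac{\lambda\mathcal Mp_s-\mathcal Mp_{s+\sigma}}{p_s}.$$
Hence $(\partial_s+L_s^W)\lambda=(1-1/\alpha)\xi=-t(e^\sigma-1)\xi$. Now use $t\le\omega$ and $0\le\partial_s\omega\le\omega$. ∎

**Lemma 2 (Likelihood ratios of nearby times).** If $\tau H\le1/8$ and $0<|\sigma|\le2\tau$, then
$$\mathbb E_s[\chi^2\mathbf 1(|\chi|>H)]\le\zeta,\qquad\mathbb E_s[\xi^2\mathbf 1(|\xi|>H)]\le\zeta.$$
In particular, $\lambda\ge1/2$ outside a set of $p_s$-probability at most $\zeta$.

*Proof.* Let $k_s(\cdot|y)=(1-t)\pi+t\delta_y$. Let $(Y,X)$ have the law of $(X_1,X_t)$, and put $\Psi_s=\sum_d\partial_s\log k_s(X^d|Y^d)$. Given $Y$, the summands are independent and centered. Each equals
$$-t\quad\text{if }X^d\ne Y^d,\qquad\frac{t(1-t)(1-\pi(Y^d))}{t+(1-t)\pi(Y^d)}\quad\text{if }X^d=Y^d.$$
Each therefore lies in $[-1,1]\cap[-t,tq]$ and has variance at most $t^2q$. Bernstein's inequality in case (a), and Hoeffding's in case (b), give $\|\Psi_s\|_{2m}\le\omega_sM$.

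Let $U=\prod_dk_{s+\sigma}(X^d|Y^d)/k_s(X^d|Y^d)$. Given $Y$, its factors are independent, have mean one and lie within $2|\sigma|$ of one. Hoeffding's lemma yields $\mathbb EU^{2m-1}\le e^{8m^2\sigma^2D}$. Since $\xi=\mathbb E[U\Psi_{s+\sigma}|X]$,
$$\mathbb E_s|\xi|^m\le(\mathbb EU^{2m-1})^{1/2}\,\big(\mathbb E[U|\Psi_{s+\sigma}|^{2m}]\big)^{1/2}.$$
The last expectation is a moment of $\Psi_{s+\sigma}$ under the law at time $s+\sigma$. Thus
$$\|\xi\|_m\le e^{4m\sigma^2D}\omega_{s+\sigma}M\le4\omega_sM.$$
As $\partial_\sigma\lambda=\xi$, Minkowski's inequality gives $\|\chi\|_m\le4M$. Both truncated moments are therefore at most $H^2e^{-m}$, which is at most $\zeta$ because $H\le K$. Finally, $|\chi|\le H$ implies $|\lambda-1|\le2\tau H\le1/4$. ∎

Fix $T'\in[-T,T]$ and write $\mathcal Rf=(\partial_s+L_s)f$. Call $(f_s)_{s\in[-T,T']}$ *admissible* if it is Lipschitz in $s$, $|f|\le1$, and $|\mathcal Rf|\le4D$ almost everywhere. Define

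$$N(f)=K^{-4}+\mathbb E_{T'}f_{T'}^2+\int_{-T}^{T'}\mathbb E_s|f\,\mathcal Rf|\,ds.$$

Since $\frac d{ds}\mathbb E_sf_s^2=\mathcal E_s(f_s)+2\mathbb E_s[f\mathcal Rf]$, we have

$$\sup_s\mathbb E_sf_s^2\le2N(f),\qquad\int_{-T}^{T'}\mathcal E_s(f_s)\,ds\le2N(f).\tag{6}$$

**Lemma 3 (Weighted energy estimate).** There is a universal $C_1\ge1$ such that the following holds with $\epsilon=C_1\tau H\sqrt T$. If $\tau H\le1/8$, $|\sigma|\le2\tau$, and $f,g$ are admissible, then
$$\int_{-T}^{T'}\mathbb E_s\big|f_s\,(L_{s+\sigma}-L_s)g_s\big|\,ds\le\epsilon\sqrt{N(f)N(g)}.$$

*Proof.* Assume $\sigma\neq0$. Put $\Phi=\omega\chi^2$ and $I_s=\omega\sum_eF^Wf(x)^2|\nabla\chi|^2$. We first bound $\int I_s\,ds$.

Use the product rule $\nabla(f^2\Phi)=f(x)^2\nabla\Phi+\Phi(z)\nabla(f^2)$ and the symmetry in Lemma 1(i). This gives
$$\frac d{ds}\mathbb E_s[f^2\Phi]=\mathbb E_s[f^2(\partial_s+L^W_s)\Phi]+\mathbb E_s[\Phi(\partial_s+L_s)f^2]+\sum_e\frac{F+F^W}2\,\nabla(f^2)\,\nabla\Phi.\tag{7}$$

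By Lemma 1(iv), the first term is at least $I_s-4\mathbb E_s[f^2(\chi^2+\xi^2)]$. Since $(\partial_s+L_s)f^2\ge2f\mathcal Rf$, the second is at least $-2\mathbb E_s[\chi^2|f\mathcal Rf|]$.

For the third term, let $\chi_*=|\chi(x)|\vee|\chi(z)|$. We have
$$|\nabla(f^2)|\le2|f(x)||\nabla f|+|\nabla f|^2,\qquad|\nabla\Phi|\le\omega\min\{2\chi_*|\nabla\chi|,\chi_*^2\}.$$
By Young's inequality, the third term has absolute value at most
$$\tfrac12I_s+9\omega\sum_eF^W\chi_*^2|\nabla f|^2.$$

Integrate (7), and discard the nonnegative boundary term at $-T$. By Lemma 2, each remaining factor $\chi^2$, $\xi^2$ or $\chi_*^2$ can be replaced by $H^2$ at total cost $CDT\zeta$. For $\chi_*^2$ this uses both flux bounds in Lemma 1(i). Lemma 1(ii) and (6) then give
$$\int I_s\,ds\le CH^2\Big\{\mathbb E_{T'}f^2+\int\big(\mathbb E_sf^2+\mathbb E_s|f\mathcal Rf|+\mathcal E_s(f)\big)ds\Big\}+CDT\zeta\le CH^2TN(f).$$

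We now bound the integral in the statement. States with $\lambda<1/2$ contribute at most $8DT\zeta$. By Lemma 1(ii), Lemma 1(iii) and Cauchy–Schwarz, the other states contribute at most
$$C\tau\Big(\int(I_s+D\,\mathbb E_sf^2)\,ds\Big)^{1/2}\Big(\int\mathcal E_s(g)\,ds\Big)^{1/2}\le C\tau H\sqrt{T\,N(f)N(g)}.$$
The first contribution is absorbed because $N(f),N(g)\ge K^{-4}$ and $\tau\ge1/K$. ∎

**Lemma 4 (Two-sided test).** The function $g$ of Section 4.1 satisfies $g(v)-g(0)\ge c_0\min\{1,nv^2\}$ for all $n\ge2$ and $|v|<1$, where $c_0>0$ is universal.

*Proof.* Let $h=\sqrt n\operatorname{artanh}|v|\ge\sqrt n|v|$. Relative to its law at $v=0$, the law of $|Z|$ has density $\cosh(hZ)/\mathbb E_0\cosh(hZ)$. These densities have monotone likelihood ratios, so $g$ is nondecreasing in $h$. It suffices to treat $h\le1$, where the denominator is at most $e^{1/2}$.

Both $Z^2\wedge1$ and $\cosh(hZ)-h^2Z^2/2$ are nondecreasing in $|Z|$, so their covariance is nonnegative. Using $\mathbb E_0Z^2=1$, we obtain
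$$g(v)-g(0)\ge\frac{h^2}{2\sqrt e}\operatorname{Cov}_0(Z^2\wedge1,Z^2)=\frac{h^2}{2\sqrt e}\,\mathbb E_0(1-Z^2)_+^2.$$
The last expectation is positive for each $n\ge2$. By the central limit theorem it also has a positive limit. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorem 1

In both cases $\epsilon^2=4C_1^2T^3H^2/K^2$ is at most a constant times the claimed bound. It suffices to prove $TV(p_1,\hat p)\le C\epsilon^2$. We may assume $\epsilon\le1/8$, so that Lemmas 2 and 3 apply.

**Step 1. Representing the error.** Let $\bar L_s$ be the average of $L$ over the grid interval containing $s$. The sampler runs $\bar L_s$ on $[-T,T]$. Fix a set $A$, and solve $(\partial_s+\bar L_s)u_s=0$ with $u_T=\mathbf 1_A$. Then $0\le u\le1$.

The laws at the two ends of the grid are within $D\delta$ of the source and the data, respectively. Differentiating $\mathbb E_su_s$ therefore gives
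$$|\hat p(A)-p_1(A)|\le2D\delta+|\mathcal I|,\qquad\mathcal I=\int_{-T}^T\mathbb E_s[(\bar L_s-L_s)u_s]\,ds.$$

**Step 2. Stability under a time shift.** Fix $\theta\in(0,\tau]$ and $T'=T-\theta$. On $[-T,T']$, put $g_s=u_{s+\theta}$ and $f_s=g_s-u_s$. All exit rates are at most $D$, so $u$, $g$ and $f$ are admissible. For $v\in\{u,g\}$,
$$|\mathcal Rv_s|\le\frac1\tau\int_{-2\tau}^{2\tau}|(L_{s+\sigma}-L_s)v_s|\,d\sigma.$$
Lemma 3 gives $N(v)\le2+4\epsilon N(v)$, so $N(v)\le4$. Since $\mathcal Rf=\mathcal Rg-\mathcal Ru$, a second application gives
$$N(f)\le K^{-4}+\mathbb E_{T'}f_{T'}^2+16\epsilon\sqrt{N(f)}.\tag{8}$$

The quantity $|f_{T'}(x)|$ is at most the probability of a jump from $x$ during $[T',T]$. This is at most $\int_{T-\tau}^T|L_s(x,x)|\,ds$. For $s\in[T-\tau,T]$, Lemmas 1(i) and 2 give
$$\mathbb E_{T'}|L_s(X,X)|\le2\,\mathbb E_s|L_s(X,X)|+D\zeta\le2D(1-t(s))+D\zeta\le CD/K^2.$$
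Thus $\mathbb E_{T'}f_{T'}^2\le C\epsilon^2$, and (8) implies $N(f)\le C\epsilon^2$.

**Step 3. Cancelling the first-order term.** Write $\mathcal I$ as a double integral over pairs of times in the same grid interval. Combining each pair with its reverse gives
$$\mathcal I=\frac1\tau\iint_{s<s'}\Big\{\mathbb E_s[(L_{s'}-L_s)u_s]-\mathbb E_{s'}[(L_{s'}-L_s)u_{s'}]\Big\}\,ds\,ds'.$$
With $s'=s+\theta$ and $\lambda=p_{s+\theta}/p_s$, the integrand equals
$$-\mathbb E_s[(L_{s+\theta}-L_s)f_s]-\mathbb E_s[(\lambda-1)(L_{s+\theta}-L_s)g_s].$$

Take absolute values and extend the $s$-integral to $[-T,T-\theta]$. By Lemma 2, we may replace $|\lambda-1|$ by $\tau H$ at cost $CDT\zeta$. Apply Lemma 3 with the constant function $1$ as its first argument, noting that $N(1)\le2$. Then
$$|\mathcal I|\le\sup_{0<\theta\le\tau}\Big\{\epsilon\sqrt{2N(f)}+\tau H\epsilon\sqrt{2N(g)}\Big\}+CDT\zeta\le C\epsilon^2.$$
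Since $D\delta\le\epsilon^2$ and $A$ is arbitrary, the theorem follows. ∎

### C.2 Proof of Theorem 2

We return to the clock $t$. Constants now depend on $\Lambda$ and $a_0$ only.

**Step 0. Reducing to two symbols.** Choose $\mathcal A\subset\mathcal S$ with $a=\pi(\mathcal A)\in[a_0,1/2]$. Lift a binary data law to $\mathcal S^D$ by drawing each symbol independently from $\pi$ conditioned on its class, $\mathcal A$ or $\mathcal A^c$.

Given the classes of $X_t$, its symbols are independent of the classes of $X_1$. The rate of a class change thus depends only on the current classes and equals the binary rate. This remains true after averaging in time. We may therefore take $\pi=\mathrm{Ber}(a)$ and use the family (4) with $|\gamma|\le1/8$.

**Step 1. Computing the rates.** We have $|\phi|\le1$. Changing one coordinate of $y$ changes one sign with probability $1/2$ under a maximal coupling. Since $z^2\wedge1$ is 2-Lipschitz, it changes $\phi$ by at most $2/\sqrt n$.

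Let $\rho_t=(1-t)\pi+t\rho$. Let $\phi_t(x)$ be the posterior mean of $\phi(Y)$ given $X_t=x$, under the prior $\rho^{\otimes n}$. Let $\phi_t^d(x)$ be the same mean conditioned also on $Y^d=1-x^d$. This posterior is a product measure, so $|\phi_t^d-\phi_t|\le2/\sqrt n$.

Bayes' rule gives the following flip rates at $(x,b)$:
$$\begin{aligned}\text{probe:}&\quad\pi(1-b)\,\frac{1+\gamma(1-b-a)\phi_t(x)}{1+\gamma t(b-a)\phi_t(x)},\\[2pt] \text{clock }d:&\quad\frac{\pi(x^d)\rho(1-x^d)}{\rho_t(x^d)}\cdot\frac{1+\gamma t(b-a)\phi_t^d(x)}{1+\gamma t(b-a)\phi_t(x)}.\end{aligned}\tag{9}$$
At $\gamma=0$, the probe rate is at most 1 and each clock rate is at most 3.

Fix a realization of the rule and discard steps of zero mass. Give step $k$ duration $|w_k|$ and concatenate the steps. The sampler $(X_r,B_r)$ then runs for $r\in[0,R]$, where $R\le\Lambda$. Its rate is $\int Q_t\,\nu_r(dt)$, with $\nu_r=w_k/|w_k|$ during step $k$.

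At $\gamma=0$ all coordinates evolve independently, and the probe stays $\mathrm{Ber}(a)$. Write the mean of each clock token as $\mu_r=a+(3/4-a)\theta_r$, so that $\theta_0=0$. The posterior mean of $Y^d$ is affine in $x^d$, with slope
$$\beta_t=\frac{3t/16}{\rho_t(0)\rho_t(1)},\qquad\frac{3t}4\le\beta_t\le\min\{1,t/a\}.$$
Passing $X_r$ through the time-$t$ posterior therefore gives i.i.d. bits with mean $3/4+v(r,t)$, where
$$v(r,t)=(3/4-a)\,\beta_t\,(\theta_r-t).$$
In particular, $\mathbb E^0\phi_t(X_r)=g(v(r,t))-g(0)$.

**Step 2. A nonnegative formula for the bias.** Let $E(\gamma)=\mathbb E^\gamma B_R-a$. By (9), applying $Q_t$ to the function $b-a$ gives
$$-(b-a)+\gamma\,\phi_t(x)\{a(1-a)+t(b-a)^2\}+O(\gamma^2).$$
Differentiate the forward equation at $\gamma=0$ and use the independence from Step 1. This yields
$$E'(0)=a(1-a)\int_0^Re^{-(R-r)}\int(1+t)\{g(v(r,t))-g(0)\}\,\nu_r(dt)\,dr.\tag{10}$$
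By Lemma 4, the integrand is nonnegative for every rule.

**Step 3. The time inputs cannot follow the clock.** By (1), $\dot\mu_r=\int(3/4+v(r,t)-\mu_r)(1-t)^{-1}\nu_r(dt)$. Equivalently, $\dot\theta_r=\int V_t(\theta_r)\nu_r(dt)$, where
$$V_t(\theta)=\frac{1-\theta+\beta_t(\theta-t)}{1-t}=1+\frac{1-\beta_t}{1-t}(t-\theta).$$
For $\theta\in[0,1]$ we have $1-\theta\le V_t(\theta)\le12$. The lower bound follows from the first expression when $\theta\ge t$ and from the second when $\theta\le t$. The upper bound holds because clock rates are at most 3 and $3/4-a\ge1/4$.

Put $\epsilon_0=e^{-2\Lambda}/3$ and $t_*=a\epsilon_0/(2\Lambda)$. Call the realization *complete* if $\theta$ reaches $1-\epsilon_0$, and let $R'$ be the first such time. For $t\le t_*$ we have $V_t(\theta)\le2(1-\theta)+2t_*/a$. Hence, on $[0,R']$,
$$\frac d{dr}(1-\theta_r)\ge-2(1-\theta_r)-\frac{2t_*}{a}-12\,\nu_r([t_*,1)).$$
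Grönwall's inequality gives
$$\epsilon_0\ge e^{-2\Lambda}-\frac{2\Lambda t_*}a-12\int_0^{R'}\nu_r([t_*,1))\,dr.$$
The integral is therefore at least $\epsilon_0/12$.

On $[0,R']$ we also have $\dot\theta_r\ge\epsilon_0$. For fixed $t$ and $h>0$, the set of $r\le R'$ with $|\theta_r-t|\le h$ thus has length at most $2h/\epsilon_0$. Since $\nu_r$ takes at most $K$ values, Fubini's theorem gives
$$\int_0^{R'}\nu_r(\{t:|\theta_r-t|\le h\})\,dr\le2Kh/\epsilon_0.$$
Take $h=\epsilon_0^2/(48K)$. On a set of $\nu_r(dt)\,dr$-measure at least $\epsilon_0/24$, both $t\ge t_*$ and $|\theta_r-t|>h$ hold. There $|v(r,t)|\ge c/K$. By (10) and Lemma 4, every complete realization has $E'(0)\ge c\Delta$.

Now average over the rule. Suppose it is incomplete with probability at least $1/2$. Then at $\gamma=0$,
$$\mathbb E[(X_R^1-3/4)(X_R^2-3/4)]=\mathbb E(\mu_R-3/4)^2\ge\epsilon_0^2/32.$$
Under the data law this expectation is zero, which proves the theorem in this case. Otherwise the averaged bias, still denoted by $E$, satisfies $E'(0)\ge c_1\Delta$.

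**Step 4. From the derivative to a finite perturbation.** Let $\gamma$ be complex with $|\gamma|<1/4$. Let $\varrho$ be the ratio of a flip rate at $\gamma$ to the same rate at $0$. By (9), $|\varrho-1|\le2/3$ for the probe and $|\varrho-1|\le2/(3\sqrt n)$ for each clock token. Both bounds persist after averaging the rates over $\nu_r$.

Write $\bar Q^0$ for the averaged flip rates at $\gamma=0$. Along a path of that chain, define
$$\mathcal W_\gamma=\prod_{\rm jumps}\varrho\;\cdot\;\exp\Big(-\int_0^R\sum_{\rm flips}\bar Q^0(\varrho-1)\,dr\Big).$$
For real $\gamma$, Girsanov's formula gives $E(\gamma)=\mathbb E^0[\mathcal W_\gamma(B_R-a)]$. The number of jumps is dominated by a Poisson variable, so this expression is analytic in the disc.

The variable $|\mathcal W_\gamma|^2\exp(-\int\sum\bar Q^0|\varrho-1|^2\,dr)$ is the Girsanov density for the rate ratios $|\varrho|^2$, so it has mean one. Since $\sum\bar Q^0|\varrho-1|^2\le16/9$, Cauchy–Schwarz gives $|E(\gamma)|\le e^\Lambda$. This bound does not depend on $D$.

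Let $\varepsilon_*=\max_{\gamma\in[-1/8,1/8]}|E(\gamma)|$. By Cauchy's estimates, the degree-$j$ Taylor polynomial of $E$ is within $e^\Lambda2^{-j}$ of $E$ on this interval. Bernstein's inequality for polynomials states that $|P'(0)|\le8j\max_{[-1/8,1/8]}|P|$ when $\deg P\le j$. Hence
$$c_1\Delta\le8j(\varepsilon_*+e^\Lambda2^{-j}).$$
Choose $j=\lceil C\log(2/\Delta)\rceil$, with $C$ large enough that $8je^\Lambda2^{-j}\le c_1\Delta/2$. Then $\varepsilon_*\ge c\Delta/\log(2/\Delta)$. Finally, $|E(\gamma)|$ is exactly the total variation error of the probe marginal. ∎

### C.3 Proof of Corollary 1

Apply Theorem 2 in dimension $K^2+2$. It gives a data law and an event whose probabilities under the data and the sampler differ by a constant $c_2\in(0,1]$.

Take $j=\lfloor D/(K^2+2)\rfloor$ independent copies of this law, and fill the remaining coordinates independently from $\pi$. The rates act separately on the copies, so a deterministic rule produces independent copies. Threshold the fraction of copies in which the event occurs. Hoeffding's inequality gives $TV(p_1,\hat p)\ge1-2e^{-jc_2^2/2}$. The claim follows from $j\ge D/(3K^2)-1$. ∎

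### C.4 Proof of Proposition 1

Let $h=p_1/G$. Integrating the forward equation gives $G(\operatorname{diag}h-\tilde Q)=p_0$. Thus $G$ is a strictly positive invariant measure of the chain that restarts from $p_0$ whenever it stops. All states of that finite chain are recurrent.

A state with $h>0$ leads to every state, because $p_0$ has full support. The restarting chain is therefore irreducible, so the original chain stops almost surely from every state. Its expected occupation measure is $p_0(\operatorname{diag}h-\tilde Q)^{-1}=G$. It stops at $x$ with probability $G(x)h(x)=p_1(x)$. ∎
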